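# The Square-Root Threshold for Certifying Transferability of Graph and Hyper-Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral similarity controls the error of transferring a graph or hypergraph neural network between two arbitrary graphs, once their nodes have been matched. We show that when the matching is not given, NP-hardness of approximating this quantity has a threshold at the factor $\sqrt n$. For every $\eta>0$, it is NP-hard to tell whether two simple graphs on $n$ nodes are $n^{-1/2+\eta}$-spectrally similar under some matching, or whether their normalized Laplacians are a constant apart under every matching. The second alternative can be replaced by a relative condition number of $n^{\Omega(1)}$, so spectrally robust graph isomorphism is NP-hard to approximate within a polynomial factor. Conversely, approximating the similarity coefficient or the operator distance within $n^{1/2+\eta}$ is in $\mathsf{NP}\cap\mathsf{coAM}$, and so is not NP-hard unless the polynomial hierarchy collapses. The same threshold holds for the actual transferability error of every nonconstant polynomial graph filter.

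## I. Introduction

Graph neural networks (GNNs) learn from signals indexed by the nodes of a graph. Hypergraph networks extend them to group interactions by running GNN layers on representations such as the clique expansion [1], [2]. The parameters do not refer to a particular graph, so a network trained on one graph can be run on another. It is *transferable* if similar graphs give similar outputs. Most guarantees assume that the two graphs have a common origin: one is a perturbation of the other [3], or both come from one latent space [4] or one graphon [5].

Hayhoe, Riess, Preciado and Ribeiro [1] sought a guarantee for two *arbitrary* graphs of the same size, computable before training. They proposed measuring the spectral similarity [6] of the graphs. For a fixed matching of the nodes, this is an eigenvalue computation. However, arbitrary graphs come with no matching, and the transferability error in [1], [3] is a minimum over all $n!$ of them. The proposal therefore depends on how well this minimum can be estimated. Deciding whether the similarity coefficient is zero is graph isomorphism, which takes quasipolynomial time [7]. One might hope that very similar graphs are also easy to recognize.

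Three lines of work bear on this question. First, Kolla, Koutis, Madan and Sinop [8] introduced *spectrally robust graph isomorphism*, which minimizes the relative condition number of two Laplacians over matchings. They gave an algorithm for bounded-degree trees, proved a one-sided variant NP-hard, and left the hardness of the problem itself open. Second, Gervens and Grohe [9] proved that the operator-norm distance between adjacency matrices is NP-hard to approximate within any factor below $\sqrt3$. Constant-factor hardness is also known for fractional matchings [10]. Third, O'Donnell, Wright, Wu and Zhou [11] proved hardness for the number of mismatched edges under an average-case hypothesis.

We locate the exponent at which NP-hardness ends (Table I). The lower bound encodes linear equations in graphs that remain rigid under polynomially large spectral distortion. The upper bound is a constant-round interactive proof that two graphs are dissimilar under every matching. The sources of the techniques are given where they are used.

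**Table I.** Approximation of quantities minimized over node matchings.

| Quantity | Earlier hardness | NP-hard (Theorem 1) | In $\mathsf{NP}\cap\mathsf{coAM}$ (Theorem 2) |
|---|---|---|---|
| Similarity coefficient | as hard as isomorphism | $n^{1/2-\eta}$ | $n^{1/2+\eta}$ |
| Condition number $\kappa$ | one-sided variant [8] | $n^{\Omega(1)}$ for $\kappa$, and $n^{1/2-\eta}$ for $\ln\kappa$ | $n^{1/2+\eta}$ for $\ln\kappa$ |
| Operator distance | $\sqrt3-\eta$, adjacency matrices [9] | $n^{1/2-\eta}$, normalized Laplacians | $n^{1/2+\eta}$, all symmetric matrices |

## II. Preliminaries

### A. Graph and Hyper-Graph Neural Networks

Graphs are undirected and connected, with $n$ nodes. A graph with adjacency matrix $A$ and degree matrix $D$ has Laplacian $\mathcal L=D-A$ and normalized Laplacian $D^{-1/2}\mathcal LD^{-1/2}$. A *graph shift operator* (GSO) $S$ is a symmetric matrix representing the graph. As an input to an algorithm, its entries must be computable to any number of bits in polynomial time. We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the operator, Frobenius and Schatten $p$-norms, and $\mathcal P$ for the set of permutation matrices.

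A *graph filter* is a matrix $h(S)$, where $h$ is a polynomial with rational coefficients. A GNN alternates filters with a pointwise nonlinearity, here the ReLU $\sigma(y)=\max(y,0)$. For a hypergraph with incidence matrix $B$ and unit weights, the clique expansion layers of [1] use the GSO $S_c=D^{-1/2}BB^\top D^{-1/2}$.

**Definition 1 (Transferability error [1], [3]).** For an architecture $\Phi$,
$$\|\Phi(S)-\Phi(\tilde S)\|_{\mathcal P}=\min_{P\in\mathcal P}\ \max_{\|x\|=1}\|\Phi(x;S)-\Phi(x;P^\top\tilde SP)\|.$$
In particular, $\|S-\tilde S\|_{\mathcal P}=\min_P\|S-P^\top\tilde SP\|_{op}$.

### B. Spectral similarity modulo permutation

**Definition 2 (Spectral similarity [6], [8]).** Positive semi-definite $S$ and $\tilde S$ are *$\epsilon$-spectrally similar* if $(1-\epsilon)S\preceq\tilde S\preceq(1+\epsilon)S$. Let $\epsilon_{\mathcal P}(S,\tilde S)$ be the least $\epsilon\le1$ for which $S$ and some $P^\top\tilde SP$ are $\epsilon$-spectrally similar, or $1$ if there is none. Let $\kappa_{\mathcal P}(\mathcal L,\tilde{\mathcal L})$ be the least ratio $\beta/\alpha$ of positive numbers with $\alpha\mathcal L\preceq P^\top\tilde{\mathcal L}P\preceq\beta\mathcal L$ for some $P\in\mathcal P$.

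For normalized Laplacians, $\|S-\tilde S\|_{\mathcal P}\le2\epsilon_{\mathcal P}$. The identity
$$X^k-Y^k=\sum_{i=0}^{k-1}X^i(X-Y)Y^{k-1-i}\tag{1}$$
then shows that a fixed filter has error $O(\epsilon_{\mathcal P})$. We use only this elementary bound, and none of the sharper ones stated in [1].

### C. Gap problems

**Definition 3 (Gap problem).** In the *$\gamma$-gap problem* for one of these quantities, the input is a pair of graphs and a rational $t>0$. The quantity is promised to be at most $t$ (*near*) or greater than $\gamma t$ (*far*), and the task is to decide which.

A $\gamma$-approximation algorithm solves the $\gamma$-gap problem. NP-hardness always refers to polynomial-time many-one reductions. If the far instances have a constant-round interactive proof, even with private coins, the problem is in $\mathsf{coAM}$ [12], [13]. An NP-hard problem in $\mathsf{coAM}$ would collapse the polynomial hierarchy [14].

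## III. Hardness of spectral similarity via linear equations

We start from the NP-complete problem of solving at most $m$ quadratic equations in $m$ unknowns over $\mathbb F_2$. By padding, $m$ may be assumed large. Call a linear system over $\mathbb F_2$ *sparse* if each equation has one to three distinct variables and each variable occurs in at most three equations. Given a set $J$ of variables, the *density* of a solution is the fraction of $J$ that it sets to one.

**Proposition 1.** *Fix $k\ge4$. In polynomial time, a quadratic system can be turned into a sparse linear system $\Sigma$ with at most $m^{k^2+O(k)}$ variables and equations, and a set $J$ of at least $m^{k^2}$ variables, such that:*

1. *if the quadratic system is solvable, $\Sigma$ has a solution of density at most $m^{-k^2+O(k)}$;*
2. *otherwise, every solution of $\Sigma$ has density in $[1/8,1/2]$.*

*The constants in $O(k)$ are absolute.*

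*Proof.* See Appendix A. ∎

This is a form of hardness for the nearest codeword problem, for which we claim no novelty. Polynomial-factor hardness for nearest codewords and closest lattice vectors was obtained in 2026 by algebraic reductions of OpenAI [15] and Song (see [16]). Evaluation tables with power-sum constraints come from that work. We give a full proof because we also need sparsity, size nearly linear in the gap, and constant density in the second case. The proof uses the encoding of Parvaresh and Vardy [17] and the distance amplification of [18].

We next turn $\Sigma$ into graphs, starting from the parity gadgets of Cai, Fürer and Immerman [19].

**Definition 4 (Graphs of a linear system).** Let $\Sigma$ have right-hand side $b$. List its variables and equations as items $1,\dots,M$. The *skeleton* $K(b)$ has the following nodes and edges.

- *Type 1:* two literal nodes $(j,0)$ and $(j,1)$ for each variable $j$.
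- *Type 2:* a node $(e,y)$ for each equation $e$ and each assignment $y$ of its variables with sum $b_e$. It is joined to $(j,y_j)$ for every variable $j$ of $e$.
- *Type 3:* a path $s_1,\dots,s_M$, with $s_i$ joined to every node of item $i$.
- *Type 4:* one node $s_0$, joined to $s_1$.
- *Hubs:* nodes $u_0,u_1$, with $u_\beta$ joined to $(j,\beta)$ for all $j\in J$.

The *core* is the skeleton without its hubs. For an integer $\ell\ge10$, form $\mathcal G(b)$ by replacing every skeleton edge with a path of length $\ell$ and attaching $\ell^i$ leaves to every node of type $i$. Put $\mathcal G=\mathcal G(0)$ and $\tilde{\mathcal G}=\mathcal G(b)$.

Both graphs are simple and connected. They have the same number $n=O(M\ell^4)$ of nodes and the same number of edges. Apart from the hubs, skeleton nodes have skeleton degree at most $8$. In the rest of this section, $S$ and $\tilde S$ denote normalized Laplacians.

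**Proposition 2.** *If $\Sigma$ has a solution of density $\rho$, then $\epsilon_{\mathcal P}(\mathcal L,\tilde{\mathcal L})$ and $\epsilon_{\mathcal P}(S,\tilde S)$ are at most $8\ell\sqrt\rho$.*

*Proof.* See Appendix B. ∎

**Proposition 3.** *Suppose that $|J|\ge\ell^{10}$ and that every solution of $\Sigma$ has density in $[1/8,1/2]$.*

1. *If $\ell=10$, then $\|S-\tilde S\|_{\mathcal P}\ge10^{-5}$.*
2. *If $\ell$ exceeds an absolute constant, then $\kappa_{\mathcal P}(\mathcal L,\tilde{\mathcal L})>\ell^{1/8}$.*

*Proof.* See Appendix C. ∎

These propositions give the first half of the main result.

**Theorem 1.** *For every $\eta\in(0,1/2)$ there is $a>0$ with the following property. For two connected simple graphs on $n$ nodes, it is NP-hard to distinguish the case*
$$\epsilon_{\mathcal P}(\mathcal L,\tilde{\mathcal L})\le n^{-1/2+\eta}\quad\text{and}\quad\epsilon_{\mathcal P}(S,\tilde S)\le n^{-1/2+\eta}\tag{2}$$
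*from the case $\|S-\tilde S\|_{\mathcal P}\ge10^{-5}$. It is also NP-hard to distinguish (2) from the case $\kappa_{\mathcal P}(\mathcal L,\tilde{\mathcal L})\ge n^a$.*

*Consequently, the $n^{1/2-\eta}$-gap problems for $\epsilon_{\mathcal P}$, $\ln\kappa_{\mathcal P}$ and $\|S-\tilde S\|_{\mathcal P}$ are NP-hard, and $\kappa_{\mathcal P}$ is NP-hard to approximate within $n^{\Omega(1)}$.*

*Proof.* Apply Proposition 1 and Definition 4, with $\ell=10$ for the first claim and $\ell=m$ for the second. Then $n\le m^{k^2+O(k)}$. In the solvable case, Proposition 2 gives coefficients at most $m^{-k^2/2+O(k)}$, which implies (2) for large $k$. In the unsolvable case Proposition 3 applies, and $m^{1/8}\ge n^a$ for some $a=a(k)>0$. The consequences follow from $\|S-\tilde S\|_{\mathcal P}\le2\epsilon_{\mathcal P}$ and $\kappa_{\mathcal P}\le(1+\epsilon_{\mathcal P})/(1-\epsilon_{\mathcal P})$, after decreasing $\eta$ to absorb constants. ∎

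Theorem 1 answers the hardness question of [8]. It also applies to finding a matching, since any proposed matching can be evaluated efficiently. Unless $\mathsf P=\mathsf{NP}$, the promise (2) does not let a polynomial-time algorithm find a matching with condition number below $n^a$.

## IV. Limits to hardness via interactive proofs

We now show that the exponent $1/2$ is optimal. As in the protocol for graph non-isomorphism [20], a verifier secretly picks one of the two graphs and relabels it at random. A prover must say which graph was picked. The verifier reveals only noisy information, so that near graphs cannot be told apart. This use of noise is due to Goldreich and Goldwasser [21], and has been applied to group orbits in [22].

Sending the relabeled GSO once with Gaussian noise gives a factor of about $n$. One factor $\sqrt n$ comes from the $n!$ candidates. Another comes from bounding the Frobenius norm by the operator norm. We remove the second by interaction: the prover guesses the matrix, and the verifier returns a noisy high power of the error. Each round improves the guess.

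Let $\Omega=\{0,1\}\times\mathcal P$. An *observable* is a family $(X_\omega)_{\omega\in\Omega}$ of symmetric $n\times n$ matrices, computable from $\omega$ to any precision in polynomial time. In a *guessing protocol*, a polynomial-time verifier holds a secret $\omega\in\Omega$. In each round it sends a random message, and the prover replies with a guess in $\Omega$.

**Proposition 4.** *For every $\eta>0$ there is a constant-round guessing protocol with the following properties, for every observable and every rational $\delta>0$.*

1. *(Secrecy) If $\|X_\omega-X_{\omega'}\|_{op}\le\delta$, then against any prover the transcripts for $\omega$ and $\omega'$ are within total variation distance $o(1)$.*
2. *(Accuracy) A prover who knows a set $\Omega'$ containing $\omega$ can ensure, with probability $1-o(1)$, that its last guess $\hat\omega$ lies in $\Omega'$ and satisfies $\|X_\omega-X_{\hat\omega}\|_{op}\le n^{1/2+\eta}\delta$.*

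*The terms $o(1)$ depend only on $n$ and $\eta$.*

*Proof.* See Appendix D. ∎

The power map is a noncommutative Mazur map [23]. Repeatedly recentering Mazur maps is a technique from nearest neighbor search and metric decomposition in $\ell_p$ [24]–[26]. Here the prover supplies the centers, and secrecy must hold for all of its choices. The analysis of one round resembles the projection mechanism of differential privacy [27]. To pass from operator distance to spectral similarity, we adapt recursive private preconditioning [28].

Call a class of GSOs *well conditioned* if it consists of rational positive semi-definite matrices, or of normalized Laplacians, with all nonzero eigenvalues in $[n^{-C},n^C]$ for a fixed $C$. This includes both Laplacians of connected graphs with polynomially bounded integer weights, and hence the instances in Theorem 1.

**Theorem 2.** *For every $\eta>0$, the $n^{1/2+\eta}$-gap problem is in $\mathsf{NP}\cap\mathsf{coAM}$ for each of the following:*

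1. *$\|S-\tilde S\|_{\mathcal P}$, for arbitrary symmetric GSOs;*
2. *$\epsilon_{\mathcal P}(S,\tilde S)$, for well-conditioned GSOs;*
3. *$\ln\kappa_{\mathcal P}(\mathcal L,\tilde{\mathcal L})$, for graphs with polynomially bounded integer weights.*

*None of these problems is NP-hard unless the polynomial hierarchy collapses.*

*Proof.* See Appendix E. ∎

Theorem 2 does not provide an efficient approximation algorithm, since the prover searches over permutations. It shows that no reduction can improve the exponent in Theorem 1 unless the hierarchy collapses. Factors $n^{1/2\pm o(1)}$ remain undecided.

## V. Transferability of Graph and Hyper-Graph Neural Networks

Spectral similarity is only an upper bound on the error, so the error of a particular filter might be easier to estimate. The next result rules this out.

**Theorem 3.** *Let $h$ be any nonconstant polynomial filter, and let $\Phi(x;S)$ be $h(S)x$ or $\sigma(h(S)x)$. Take as GSOs the normalized Laplacians of weighted graphs, with self-loops allowed. There is $c_h>0$ such that, for every $\eta\in(0,1/2)$, it is NP-hard to distinguish*
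$$\|\Phi(S)-\Phi(\tilde S)\|_{\mathcal P}\le n^{-1/2+\eta}\qquad\text{from}\qquad\|\Phi(S)-\Phi(\tilde S)\|_{\mathcal P}\ge c_h.$$
*If $h$ is injective on $[0,2]$, simple graphs suffice. The $n^{1/2+\eta}$-gap problem for this error is in $\mathsf{NP}\cap\mathsf{coAM}$.*

*Proof.* See Appendix F. ∎

**Corollary 1.** *Fix $L\ge1$, and let $\Phi$ consist of $L$ clique expansion layers $x\mapsto\sigma(\tfrac12S_cx)$. There is $c_L>0$ such that, for every $\eta\in(0,1/2)$, it is NP-hard to distinguish transferability error at most $n^{-1/2+\eta}$ from error at least $c_L$. This holds even for unweighted hypergraphs whose hyperedges all have size two.*

*Proof.* See Appendix F. ∎

On these hypergraphs $\tfrac12S_c$ is also the GSO of [2], so the corollary covers that architecture too. For networks with more than one layer we claim only the hardness half of the threshold.

## Appendix

### A. Sparse linear systems

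*Proof of Proposition 1.* Write the quadratic equations as $\sum_{i,j=0}^mf_{ij}z_iz_j=0$, with $z_0=1$. We use the convention $0^0=1$, and $|x|$ denotes Hamming weight.

**Tables and constraints.** Put $g=m^k$ and $T=g^k=m^{k^2}$. Let $q$ be the power of two in $[2kgm,4kgm)$. Construct an extension $\mathbb K=\mathbb F_q(\theta)$ of degree $m$, which takes deterministic polynomial time [29]. By Lagrange interpolation, there are $\lambda_p\in\mathbb K$ such that
$$F(\theta)=\sum_{p\in\mathbb F_q}\lambda_pF(p)\qquad\text{for all }F\in\mathbb F_q[X]\text{ of degree less than }q.\tag{3}$$

Introduce bits $x^{ij}_{p,w}$ for $0\le i,j\le m$, $p\in\mathbb F_q$ and $w\in\mathbb F_q^k$. For $e\in\{0,\dots,2g-2\}^k$, set
$$\nu^{ij}_e=\sum_{p,w}x^{ij}_{p,w}\lambda_p\,w_1^{e_1}\cdots w_k^{e_k},\qquad\langle e\rangle=\sum_{l=1}^ke_lg^{l-1}.$$
The values $\langle e\rangle$ cover $0,\dots,2T-2$. Impose the following for all $i,j$ and $0\le s<T$:

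- (C1) $\nu_e^{ij}$ depends on $e$ only through $\langle e\rangle$. Denote it by $\mu^{ij}_{\langle e\rangle}$.
- (C2) $\mu^{ij}_{2s}=(\mu^{ij}_s)^2$.
- (C3) $\mu^{i0}_s=\mu_s^{0i}$ and $\mu^{i0}_{s+1}=\sum_{j=1}^m\theta^{j-1}\mu_s^{ij}$.
- (C4) $\sum_{i,j}f_{ij}\mu_s^{ij}=0$ for each quadratic equation.
- (C5) $\mu_0^{00}=1$.

Squaring is additive in characteristic two, so all of these are affine conditions on $x$ over $\mathbb F_2$.

**A solution $z$ gives a light $x$.** Let $\alpha=\sum_{j\ge1}z_j\theta^{j-1}$. Write $\alpha^{g^{l-1}}=Q_l(\theta)$, where $Q_l\in\mathbb F_q[X]$ has degree less than $m$. Set $x^{ij}_{p,w}=z_iz_j$ if $w=(Q_1(p),\dots,Q_k(p))$, and zero otherwise. The polynomial $\prod_lQ_l^{e_l}$ has degree less than $q$. Thus (3) gives $\nu_e^{ij}=z_iz_j\alpha^{\langle e\rangle}$. Conditions (C1)–(C5) follow, and $|x|\le(m+1)^2q=m^{O(k)}$.

**A light $x$ gives a solution $z$.** Suppose that $x$ satisfies (C1)–(C5) and $|x|\le T/2$. Fix $i,j$ and drop these superscripts from $\mu$.

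Writing $s$ and $s'$ in base $g$ shows that the matrix $(\mu_{s+s'})_{0\le s,s'<T}$ is a sum of $|x^{ij}|$ matrices of rank at most one. Its first $|x^{ij}|+1$ columns are therefore dependent. Hence there is a monic polynomial $\chi=\sum_r\chi_rX^r$, of degree $d\le|x^{ij}|$, with $\sum_r\chi_r\mu_{s+r}=0$ for $s<T$. So $\mu_0,\dots,\mu_{T-1}$ begin an infinite sequence $(u_s)$ that obeys this recurrence. If $d=0$, it is the zero sequence.

Both $(u_{2s})$ and $(u_s^2)$ obey the recurrence with coefficients $\chi_r^2$. They agree for $s<d$, by (C2) and $2d\le T$. Thus $u_{2s}=u_s^2$ for all $s$.

Let $R\ge d$ be a power of two. By the Jordan decomposition, the $R$-th power of the companion matrix of $\chi$ is diagonalizable over $\overline{\mathbb K}$. So $u_s^R=u_{Rs}$ is a linear combination of at most $d$ geometric sequences in $s$. Taking $R$-th roots, which is a field automorphism, gives $u_s=\sum_\alpha c_\alpha\alpha^s$ with at most $d$ distinct $\alpha$. The identity $u_{2s}=u_s^2$ now forces $c_\alpha=c_\alpha^2$.

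Combining all pairs $i,j$, we obtain a set $\mathcal A\subset\overline{\mathbb K}$ of size at most $T/2$, and bits $c_\alpha^{ij}$, such that
$$\mu_s^{ij}=\sum_{\alpha\in\mathcal A}c_\alpha^{ij}\alpha^s\qquad(0\le s<T).$$
Vandermonde matrices are invertible, so (C3) and (C4) imply, for each $\alpha\in\mathcal A$,
$$c_\alpha^{i0}=c_\alpha^{0i},\qquad\alpha c_\alpha^{i0}=\sum_{j\ge1}\theta^{j-1}c_\alpha^{ij},\qquad\sum_{i,j}f_{ij}c_\alpha^{ij}=0.$$
By (C5), some $\alpha$ has $c_\alpha^{00}=1$. Put $z_j=c_\alpha^{0j}$. The middle equation for $i=0$ gives $\alpha=\sum_{j\ge1}z_j\theta^{j-1}$. For general $i$ it then gives $c_\alpha^{ij}=z_iz_j$, because $1,\dots,\theta^{m-1}$ are independent over $\mathbb F_2$. By the last equation, $z$ solves the quadratic system.

**Constant density.** Pad $x$ with bits fixed to zero so that its length $N$ is a square, with $T\le N\le m^{k^2+O(k)}$. The Margulis–Gabber–Galil graph on $N$ nodes is an explicit $8$-regular multigraph. Its nontrivial random-walk eigenvalues have modulus at most $5\sqrt2/8$ [30, Sec. 8]. A power of it has degree $\Delta=m^{O(k)}$ and a walk matrix $W$ whose nontrivial eigenvalues have squares at most $T/(2N)$.

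If a node set $U$ has $|U|\ge T/2$ and neighborhood $V$, Cauchy–Schwarz gives
$$|U|^2\le|V|\,\|W\mathbf 1_U\|^2\le|V|\,|U|\Big(\frac{|U|}N+\frac T{2N}\Big).$$
Hence $|V|\ge N/2$.

Place the bits of $x$ on the nodes, and let $q'$ be the power of two in $[2\Delta,4\Delta)$. For each node, with neighboring bits $y_0,\dots,y_{\Delta-1}$, create the output bits
$$\operatorname{Tr}_{\mathbb F_{q'}/\mathbb F_2}\Big(\xi\sum_ly_l\zeta^l\Big),\qquad\xi,\zeta\in\mathbb F_{q'}.$$
They all vanish if $y=0$. Otherwise the inner sum is nonzero for at least half of the $\zeta$, so the fraction of ones lies in $[1/4,1/2]$. Therefore the $Nq'^2\ge T$ outputs have density in $[1/8,1/2]$ when $|x|>T/2$. Their density is always at most $\Delta|x|/N$, which is at most $m^{-k^2+O(k)}$ for the light solution above.

**Size.** Compute all $\nu_e^{ij}$ by summing over $p$, and then over $w_1,\dots,w_k$ one at a time. Each of the $k+1$ stages uses $O(m^2q^{k+1})$ additions and multiplications by constants in $\mathbb K$. Checking (C1)–(C5) takes $O(m^3q^k)$ further $\mathbb F_2$-linear operations in $\mathbb K$. Each operation costs $O(m^2\log^2q)$ XOR gates, and each output bit costs at most $\Delta$. The total is $m^{k^2+O(k)}$.

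Introduce a variable for each wire, an equation for each gate, and a one-variable equation for each prescribed bit. Replace every variable by a chain of equal copies, one per occurrence. This is the sparse system $\Sigma$. Let $J$ contain one copy of each output. ∎

### B. Spectral similarity from a solution of low density

We first record the basic property of the gadgets.

**Lemma 1.** *The type-preserving isomorphisms from the core of $K(b)$ to the core of $K(0)$ are exactly the maps that fix every $s_i$ and send $(j,\beta)\mapsto(j,\beta+x_j)$ and $(e,y)\mapsto(e,y+x|_e)$, where $x$ solves $\Sigma$.*

*Proof.* Such an isomorphism fixes $s_0$, hence the path $s_1,\dots,s_M$, and hence each item. So it acts on literal nodes as stated, for some $x$. Adjacency determines its action on nodes of type 2. The node $(e,y+x|_e)$ exists in $K(0)$ exactly when $x$ satisfies equation $e$. Conversely, for any solution $x$ the stated map preserves all core edges. ∎

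*Proof of Proposition 2.* Let $x$ be the solution and $F=\{j\in J:x_j=1\}$. Relabel $\tilde{\mathcal G}$ by the isomorphism of Lemma 1, extended to leaves and subdivided core edges. Fix the hubs, and move the interior of each path to a hub together with its literal node.

In $\mathcal G$, let $v_{j\beta}$ be the neighbor of $u_\beta$ on the path to $(j,\beta)$. The graphs now differ only in that, for $j\in F$, the node $v_{j\beta}$ is joined in $\tilde{\mathcal G}$ to $u_{1-\beta}$ instead of $u_\beta$. For any signal $f$,
$$f^\top(\tilde{\mathcal L}-\mathcal L)f=2\big(f(u_0)-f(u_1)\big)\sum_{j\in F}\big(f(v_{j0})-f(v_{j1})\big).\tag{4}$$

For each $j\in J$, the graph $\mathcal G$ has a path of length $4\ell$ from $u_0$ to $u_1$ through $(j,0)$, the type 3 node of $j$, and $(j,1)$. These paths are edge-disjoint. Let $E_j$ be the sum of squared increments of $f$ along path $j$, so that $\sum_jE_j\le E:=f^\top\mathcal Lf$. By Cauchy–Schwarz, both $(f(u_0)-f(u_1))^2$ and $(f(v_{j0})-f(v_{j1}))^2$ are at most $4\ell E_j$. Hence (4) has modulus at most
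$$2\sqrt{4\ell E/|J|}\ \sqrt{4\ell E|F|}=8\ell\sqrt\rho\,E.$$
The degree matrices coincide, so the same bound holds for the normalized Laplacians. ∎

### C. Rigidity under arbitrary matchings

*Proof of Proposition 3, part 1.* Suppose that $\|S-\tilde S\|_{op}<10^{-5}$ after some relabeling of $\tilde{\mathcal G}$. In either matrix, an edge at a hub gives an entry of modulus $(2|J|)^{-1/2}<10^{-5}$. Every other edge gives an entry of modulus at least $1/10008$. So the two graphs become identical when the edges at their hubs are deleted.

In this common graph the hubs are the only isolated nodes. Degrees identify the four types, and paths of degree-two nodes identify the core edges. By Lemma 1, the relabeling comes from a solution $x$. It must also carry the hanging path of length $\ell-1$ at a literal node to the one at its image.

Therefore the neighbors of $u_0$ are the nodes $v_{j0}$ in $\mathcal G$ and the nodes $v_{j,x_j+\beta}$ in $\tilde{\mathcal G}$, where $\beta\in\mathbb F_2$ records whether the hubs were exchanged. These differ for at least $|J|/8$ values of $j$. So row $u_0$ of $S-\tilde S$ has squared norm at least $2\cdot\frac{|J|}8\cdot\frac1{2|J|}=\frac18$, a contradiction. ∎

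*Proof of Proposition 3, part 2.* Let $\kappa=\ell^{1/8}$, and suppose that some relabeling has condition number at most $\kappa$. The two Laplacians have equal traces, so
$$\kappa^{-1}\mathcal L\preceq\tilde{\mathcal L}\preceq\kappa\mathcal L.\tag{5}$$
The diagonal entries show that degrees change by a factor of at most $\kappa$. The degree classes $\{1,2\}$, $[\ell^i,\ell^i+8]$ for $1\le i\le4$, and $\{|J|\}$ are separated by factors of at least $\ell/2>\kappa$. So the graphs have the same nodes of each type and the same set of hubs.

For a skeleton node $a$, let $f_a$ be the signal on $\mathcal G$ that equals one at $a$ and its leaves, decreases linearly to zero along the subdivided edges at $a$, and vanishes elsewhere. Define $\tilde f_a$ likewise on $\tilde{\mathcal G}$. The energy $f_a^\top\mathcal Lf_a$ equals $|J|/\ell$ for a hub and is at most $8/\ell$ otherwise. The same holds for $\tilde f_a$ in $\tilde{\mathcal G}$. If two nodes $y,z$ are at distance $r$ in one graph, then Cauchy–Schwarz and (5) give
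$$(f(y)-f(z))^2\le r\kappa\cdot(\text{energy of }f\text{ in the other graph}).\tag{6}$$
Put $\tau=\sqrt{8\kappa/\ell}$ and $\tau'=\sqrt{8\kappa\tau}$. Both tend to zero as $\ell$ grows, and $\kappa\tau'=8^{3/4}\ell^{-1/32}$.

**The cores coincide.** Let $aa'$ be a skeleton edge of $\tilde{\mathcal G}$, with $a$ not a hub, and let $\pi$ be its path. Walk along $\pi$ from $a$, and let $z$ be the last node before $f_a$ first vanishes. By (6), $0<f_a(z)\le\tau$. So in $\mathcal G$ the node $z$ lies on a subdivided edge $ac$, within distance $\tau\ell$ of $c$. Applying (6) again,
$$|\tilde f_y(z)-\tilde f_y(c)|\le\tau'\qquad\text{for every core node }y.\tag{7}$$
Taking $y=a$ gives $\tilde f_a(z)\le\tau'$. Thus $z$ is within $\tau'\ell$ steps of $a'$ along $\pi$.

If $a'$ is not a hub, (7) with $y=a'$ gives $\tilde f_{a'}(c)\ge1-2\tau'>0$, so $c=a'$. If $c$ is not a hub, (7) with $y=c$ gives $\tilde f_c(z)>0$. Then $c$ is an endpoint of $\pi$, and again $c=a'$. Hence either $c=a'$ or both are hubs.

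In particular, every core edge of $\tilde{\mathcal G}$ is a core edge of $\mathcal G$. The cores have equally many edges, so they coincide.

**The hubs give a contradiction.** By Lemma 1, the relabeling comes from a solution, whose density is in $[1/8,1/2]$. Whether or not the hubs were exchanged, at least $|J|/4$ literal nodes $a$ have a hub $a'$ in $\tilde{\mathcal G}$ that differs from their hub in $\mathcal G$.

Apply the preceding argument to such an edge $aa'$. The resulting node $c$ is the hub of $a$ in $\mathcal G$. We have $f_c(z)\ge1-\tau\ge1/2$ and $f_c(a')=0$, and this drop occurs within $\tau'\ell$ steps of $\pi$. So $\pi$ contributes at least $1/(4\tau'\ell)$ to $f_c^\top\tilde{\mathcal L}f_c$. These paths are edge-disjoint, and therefore
$$\frac{|J|}{16\tau'\ell}\le\sum_{c\in\{u_0,u_1\}}f_c^\top\tilde{\mathcal L}f_c\le\frac{2\kappa|J|}{\ell}.$$
This says that $32\kappa\tau'\ge1$, which fails for large $\ell$. ∎

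### D. The guessing protocol

We need two lemmas. In the first, $G$ is an $n\times n$ matrix of independent standard Gaussians, $\Gamma=\sqrt n\,\ln^2n$, and $n$ is large.

**Lemma 2 (One round).** *Given $F:\Omega\to\mathbb R^{n\times n}$, let the message be $F(\omega)+(\ln n)G$, rounded entrywise to multiples of $1/n$.*

1. *If $\|F(\omega)-F(\omega')\|_F\le1$, the messages for $\omega$ and $\omega'$ are within total variation distance $1/\ln n$.*
2. *Let $\omega\in\Omega'$, and let $\hat\omega\in\Omega'$ minimize the Frobenius distance from $F(\hat\omega)$ to the message. Then $\|F(\hat\omega)-F(\omega)\|_F\le\Gamma$ with probability at least $1-e^{-n}$.*

*Proof.* Before rounding, the two laws have relative entropy at most $1/(2\ln^2n)$. Pinsker's inequality gives the first claim.

For the second, let $V=F(\hat\omega)-F(\omega)$. Let $E$ be the rounding error, so $\|E\|_F\le1$. Minimality gives $\|V\|_F^2\le2\langle V,(\ln n)G+E\rangle$. By a union bound, with probability at least $1-e^{-n}$ all of the at most $2\cdot n!$ possible values of $V$ satisfy
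$$\langle V,G\rangle\le\|V\|_F\sqrt{2\ln(2\cdot n!)+2n}.$$
Then $\|V\|_F=O(\sqrt n\,\ln^{3/2}n)$, which is at most $\Gamma$. ∎

For any norm, the clipping map $\operatorname{cl}(X)=X/\max(1,\|X\|)$ satisfies
$$\|\operatorname{cl}(X)-\operatorname{cl}(X')\|\le\frac{2\|X-X'\|}{\max(1,\|X\|)}.\tag{8}$$
Indeed, if $r,r'$ are the two denominators, the difference equals $(X-X')/r+X'(r'-r)/(rr')$. Here $\|X'\|\le r'$ and $|r-r'|\le\|X-X'\|$.

**Lemma 3 (Clipped powers).** *Let $k$ be odd. For symmetric $Z$, put $\psi(Z)=Z^k/\max(1,\|Z^k\|_F)$. For symmetric $Z,Z'$, let $\xi=\|\psi(Z)-\psi(Z')\|_F$.*

1. *We always have $\xi\le2k\|Z-Z'\|_{2k}$.*
2. *If $\|Z\|_{2k}\le1/2$ and $\xi<1/2$, then $\|Z-Z'\|_{2k}\le2\xi^{1/k}$.*

*Proof.* Note that $\|Z^k\|_F=\|Z\|_{2k}^k$. For the first claim, assume by symmetry that $\|Z\|_{2k}\ge\|Z'\|_{2k}$, and put $r=\max(1,\|Z\|_{2k})$. Hölder's inequality and (1) give $\|Z^k-Z'^k\|_F\le kr^{k-1}\|Z-Z'\|_{2k}$. Now apply (8), whose denominator is $r^k$.

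In the second claim, both $\psi(Z)$ and $\psi(Z')$ have norm below one, so neither power was clipped. Taking the positive part is the projection onto the positive semi-definite cone, and is therefore $1$-Lipschitz in Frobenius norm. Since $k$ is odd, $\|Z_+^k-(Z'_+)^k\|_F\le\xi$.

The Birman–Koplienko–Solomyak–Ando inequality [31] states that, for $X,Y\succeq0$,
$$\|X^{1/k}-Y^{1/k}\|_{2k}\le\big\||X-Y|^{1/k}\big\|_{2k}=\|X-Y\|_F^{1/k}.$$
Hence $\|Z_+-Z'_+\|_{2k}\le\xi^{1/k}$. The negative parts obey the same bound, and the triangle inequality finishes the proof. ∎

*Proof of Proposition 4.* Fix an odd $k>\max(2,1/\eta)$, and put
$$\delta'=n^{1/(2k)}\delta,\qquad R_*=4^kk\Gamma\delta',\qquad R_i=R_*\,n^{(1-1/k)^i/2}.$$
The protocol has rounds $0,\dots,k^2$. Each uses Lemma 2 with fresh noise, and the prover answers round $i$ with a guess $\omega_i$. The maps are
$$F_0(\omega)=\frac{X_\omega}{\sqrt n\,\delta},\qquad F_{i+1}(\omega)=\frac{R_i}{k\delta'}\,\psi\Big(\frac{X_\omega-X_{\omega_i}}{2R_i}\Big).$$
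They can be evaluated to exponential accuracy in polynomial time. So the verifier can sample each rounded message to within total variation distance $2^{-n}$, which does not affect the conclusions.

**Secrecy.** If $\|X_\omega-X_{\omega'}\|_{op}\le\delta$, this difference has Frobenius norm at most $\sqrt n\,\delta$ and Schatten $2k$-norm at most $\delta'$. By Lemma 3, $\|F_i(\omega)-F_i(\omega')\|_F\le1$ in every round, whatever the earlier guesses were. Couple the two executions round by round. They separate with probability at most $(k^2+1)/\ln n=o(1)$.

**Accuracy.** Let the prover guess as in Lemma 2. With probability $1-o(1)$, the bound of that lemma holds in every round. We show by induction that then $\|X_\omega-X_{\omega_i}\|_{2k}\le R_i$.

For $i=0$, even the Frobenius norm is at most $\Gamma\sqrt n\,\delta\le R_0$. For the inductive step, put
$$Z=\frac{X_\omega-X_{\omega_i}}{2R_i},\qquad Z'=\frac{X_{\omega_{i+1}}-X_{\omega_i}}{2R_i}.$$
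Then $\|Z\|_{2k}\le1/2$ and $\xi\le k\Gamma\delta'/R_i=4^{-k}R_*/R_i<1/2$. Lemma 3 gives
$$\|X_\omega-X_{\omega_{i+1}}\|_{2k}\le4R_i\,\xi^{1/k}\le R_i^{1-1/k}R_*^{1/k}=R_{i+1}.$$

Since $(1-1/k)^{k^2}\le1/k$, the last guess has operator-norm error at most $4^kk\,n^{1/2+1/k}(\ln^2n)\,\delta$. For large $n$ this is at most $n^{1/2+\eta}\delta$. ∎

### E. Interactive proofs of dissimilarity

*Proof of Theorem 2.* Put $\gamma=n^{1/2+\eta}$. An optimal permutation certifies a near instance, and the gap leaves room to check it numerically. So the problems are in $\mathsf{NP}$. Instances with bounded $n$ can be solved by enumeration.

For far instances, put $S_0=S$ and $S_1=\tilde S$. The verifier draws $\omega=(\beta,P)$ uniformly from $\Omega$, and we write $S_\omega=P^\top S_\beta P$. It accepts if the prover's last guess has the correct bit $\beta$.

In a near instance with optimal permutation $P_*$, pair the secret $(0,P)$ with $(1,P_*P)$. If paired secrets give transcripts within distance $o(1)$, every prover succeeds with probability at most $1/2+o(1)$. It suffices to prove this property, together with success probability $1-o(1)$ on far instances.

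**Part 1.** Run Proposition 4 with $X_\omega=S_\omega$ and $\delta=t$. In a near instance, secrecy applies to paired secrets. In a far instance, any guess within distance $\gamma t$ of $S_\omega$ has the correct bit, so accuracy gives the claim.

**Part 2.** If $\gamma t\ge1$, the instance cannot be far, and the verifier rejects. Assume that $\gamma t<1$.

The verifier first announces the kernel of $S_\omega$. For a rational matrix it sends the orthogonal projector. For a normalized Laplacian it sends the relabeled degree vector, scaled to have sum one. Since $t<1$, paired secrets have the same kernel and give the same announcement.

Let $M_\omega$ be $S_\omega$ plus the projector onto its kernel. Then $n^{-C}I\preceq M_\omega\preceq n^CI$. Put
$$Y_0=n^CI,\qquad\zeta=2n^{1/2+\eta/2}t\le2n^{-\eta/2},\qquad r=\lceil8C/\eta\rceil.$$
In phase $i=0,\dots,r$, run Proposition 4 with parameter $\eta/2$, scale $\delta=2t$, and the observable
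$$X_\omega=\operatorname{cl}\big(Y_i^{-1/2}M_\omega Y_i^{-1/2}\big),$$
where clipping uses the operator norm. If the last guess of the phase is $\hat\omega$, set $Y_{i+1}=M_{\hat\omega}+\zeta Y_i$. Every $Y_i$ is at least $n^{-C}I$, so these observables are computable.

In a near instance, the matrices $M_\omega$ of paired secrets are $t$-spectrally similar. Congruence preserves this relation. By (8), their observables differ by at most $2t$, whatever the prover did earlier. Secrecy therefore holds in each of the constantly many phases.

In a far instance, the prover takes $\Omega'$ in phase $i$ to be the set of $\omega'$ that have the announced kernel and satisfy $M_{\omega'}\preceq Y_i$. Clipping has no effect on this set, and the set contains $\omega$ when $i=0$. If it contains $\omega$ in phase $i$, accuracy gives, with probability $1-o(1)$,
$$-\zeta Y_i\preceq M_\omega-M_{\hat\omega}\preceq\zeta Y_i.\tag{9}$$
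Hence $M_\omega\preceq Y_{i+1}\preceq M_\omega+2\zeta Y_i$, and the induction continues. For large $n$ we have $2\zeta\le n^{-\eta/4}\le1/3$, so
$$Y_r\preceq2M_\omega+(2\zeta)^rn^CI\preceq3M_\omega.$$

By (9) in the last phase, $M_\omega$ and $M_{\hat\omega}$ are $3\zeta$-spectrally similar. With their roles reversed, they are $6\zeta$-spectrally similar. The same holds for $S_\omega$ and $S_{\hat\omega}$, which have a common kernel. A wrong bit would therefore give $\epsilon_{\mathcal P}\le6\zeta<\gamma t$, which is false.

**Part 3.** Scale both Laplacians to have trace $n$. This leaves $\kappa_{\mathcal P}$ unchanged and keeps them well conditioned. Equal traces give $\epsilon_{\mathcal P}\le\kappa_{\mathcal P}-1$, as in (5). Also $\kappa_{\mathcal P}\le(1+\epsilon_{\mathcal P})/(1-\epsilon_{\mathcal P})$, and $\kappa_{\mathcal P}\le n^{O(1)}$ because both kernels consist of the constants. Therefore
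$$\epsilon_{\mathcal P}/2\le\ln\kappa_{\mathcal P}\le O(\ln n)\,\epsilon_{\mathcal P}.$$
The claim follows from part 2 with $\eta/2$ in place of $\eta$. ∎

### F. Transferability of filters and networks

*Proof of Theorem 3.* The ReLU is $1$-Lipschitz and satisfies $y=\sigma(y)-\sigma(-y)$. So the error of $\sigma(h(S)x)$ lies between one half of the filter's error and the filter's error. It suffices to treat the filter, since constants can be absorbed by decreasing $\eta$. Membership in $\mathsf{NP}\cap\mathsf{coAM}$ is part 1 of Theorem 2, applied to $h(S)$ and $h(\tilde S)$.

For hardness, take the instances of Theorem 1 with $\ell=10$, and put $c=10^{-5}$. Suppose first that $h$ is injective on $[0,2]$. In case (2), identity (1) bounds the error by $O(n^{-1/2+\eta})$.

For the other case, note that $S=\varphi(h(S))$, where $\varphi$ is a fixed continuous function on a fixed compact set. Choose a polynomial that approximates $\varphi$ uniformly within $c/4$. Applying (1) to this polynomial gives
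$$\|S-\tilde S\|_{\mathcal P}\le c/2+C_h\|h(S)-h(\tilde S)\|_{\mathcal P},$$
with $C_h$ independent of $n$. The error is therefore at least $c/(2C_h)$.

For a general nonconstant $h$, choose rationals $\lambda_0,\tau>0$ with $\lambda_0+2\tau<1$ such that $h$ is injective on $\mathcal I=\{0\}\cup[\lambda_0,\lambda_0+2\tau]$. This is possible near any point of $(0,1)$ where $h'\ne0$ and $h\ne h(0)$. Replace each graph, with degree vector $d$, by the graph with weight matrix
$$\tau A+\lambda_0\frac{dd^\top}{\mathbf 1^\top d}+(1-\lambda_0-\tau)D.$$
It has the same degrees. Its normalized Laplacian is $S'=\tau S+\lambda_0\Pi$, where $\Pi$ projects onto the range of $S$, and the spectrum of $S'$ lies in $\mathcal I$.

In case (2), the projectors agree under the matching, so the error is again $O(n^{-1/2+\eta})$. For the other case, define $\varphi$ on $h(\mathcal I)$ by $\varphi(h(0))=0$ and $\varphi(h(\lambda_0+\tau\lambda))=\lambda$. It is continuous, and $S=\varphi(h(S'))$. The same approximation argument applies. ∎

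*Proof of Corollary 1.* For hyperedges of size two, $H=\tfrac12S_c=I-S/2$, where $S$ is the normalized Laplacian. Fix a matching. Since $\|H\|_{op}\le1$, induction over the layers bounds the network's error by $L\|H-\tilde H\|_{op}$. This is $O(n^{-1/2+\eta})$ in case (2).

The matrix $H$ has nonnegative entries, so the network maps every $x\ge0$ to $H^Lx$. Splitting a signal into its positive and negative parts shows that the error is at least $\tfrac12\|H^L-\tilde H^L\|_{op}$. The polynomial $(1-\lambda/2)^L$ is injective on $[0,2]$. By the preceding proof, this lower bound is at least a constant $c_L>0$ whenever $\|S-\tilde S\|_{\mathcal P}\ge10^{-5}$. ∎
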